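# Optimal Observation Radius and Scalability of Multi-agent Control under Concave STL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much Signal Temporal Logic (STL) robustness decentralized control must lose. We consider fully actuated agents with bounded workspaces, and concave Lipschitz tasks with fixed time windows that depend on locally measured signals of bounded speed. For every task graph and every connected undirected communication graph with per-hop latency, we characterize the worst-case loss up to a universal constant and attain it with a $k$-hop observer-based controller. For single integrators of bounded dimension on bounded-degree networks, a similar characterization holds without latency but with bounded gain. On bounded-degree networks, the loss can be made small independently of the network size exactly when the graph mismatch is bounded and the task graphs have Yu's Property A.

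**Keywords:** Multi-agent systems, Signal Temporal Logic, Observer-based control, Task/communication graph mismatch, Fundamental limitations.

## 1. Introduction

In a large multi-agent system (MAS), each agent has to act before it learns what is happening far away. Decentralized control is useful when this missing information costs little, however many agents there are. Whether that is so depends on the objective and on the network.

For objectives written in Signal Temporal Logic (STL) (Maler and Nickovic, 2004), feedback laws have been derived from Prescribed Performance Control (PPC) (Bechlioulis and Rovithakis, 2008; Lindemann and Dimarogonas, 2021; Liu et al., 2025). Tasks that couple non-communicating agents can be decomposed along the communication graph (Marchesini et al., 2024). Zaccherini et al. (2026a,b) instead equip each agent with a $k$-hop observer, where $k$ is the largest distance between task neighbors, and subtract the worst-case effect of the estimation error from the robustness. Zaccherini et al. (2026c) study graph mismatch over directed switching topologies. However, the STL guarantees in Zaccherini et al. (2026a) require an acyclic task graph, instantaneous links, and gains with no a priori bound. They leave open which large networks can be controlled with fixed resources, how far agents should observe, and how much robustness has to be given up.

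Locality has been studied for other objectives. Shin et al. (2023) prove near-optimality of $k$-hop linear-quadratic regulators under subexponential graph growth, and Ballotta et al. (2023) show that latency can favor a limited communication range. Kuhn et al. (2006) and Floréen et al. (2008) approximate static linear programs by combining local solutions. The latter obtain good approximations under bounded growth and construct particular graphs on which local algorithms fail. Hutchcroft et al. (2026) characterize, through amenability, the graphs on which local coordination is efficient on average. An STL conjunction instead requires every task to hold throughout its window, and we seek matching bounds on each given network.

In this paper we associate with each pair of task and communication graphs a profile $\alpha(k)$. It measures how well overlapping clusters of diameter $k$ cover the task dependencies. For concave Lipschitz tasks with fixed windows, workspaces of diameter $D$, and signals of speed $\nu$, we prove the following.

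1. With latency $\tau$ per hop, the least robustness loss that can be guaranteed for all such tasks and all state dimensions is, up to a universal constant,
$$\min_{k}\{D\alpha(k)+2\nu\tau k\}.$$
A $k$-hop observer with a PPC law attains it for uncertain fully actuated agents.
2. With no latency and closed-loop gain $L$, the same formula holds with $\tau=1/L$ and an additional logarithmic term, which is unavoidable. This result is for single integrators, and its upper constant depends on the degree, the state dimension and the spacing of the windows.
3. A bounded-degree family of networks is scalable if and only if task neighbors are at bounded distance and the task graphs have Property A (Yu, 2000). On planar communication graphs with bounded mismatch the loss is $O(\sqrt\tau)$ for any number $N$ of agents. When both graphs are the same expander, it is of order $\min\{D,\nu\tau\ln N\}$.

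The controller builds on the averaging of local solutions in Floréen et al. (2008). The lower bound adapts the linear programming duality for Property A of Bell and Nagórko (2021), and converts a dual solution into a specification on the given network.

Section 2 sets up the problem. Section 3 constructs local references, and Section 4 gives the controllers. Section 5 proves the matching lower bounds and their consequences. Section 6 works out a case study, and Section 7 concludes.

## 2. Preliminaries and Problem Setting

**Notation:** We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$. For probability vectors $p,q$, let $\mathrm{TV}(p,q)=\frac12\sum|p-q|=\sum(p-q)_+=1-\sum\min\{p,q\}$.

### 2.1 Multi-agent systems

The agents $\mathcal V=\{1,\dots,N\}$ obey
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(x,t),\qquad x_i\in\mathbb R^{n_i},\tag{1}$$
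where $f_i$ and $w_i$ may be unknown. Agent $i$ measures $x_i$ and an exogenous signal $r_i(t)$, such as the position of a target or a commanded spacing. The constants $D,\nu,t_0>0$ are fixed throughout.

**Assumption 1.** (i) $f_i,g_i$ are locally Lipschitz, $g_ig_i^\top\succ0$, and $w_i$ is continuous and bounded. (ii) Agent $i$ starts in a compact convex workspace $X_i$ with nonempty interior and $\|\cdot\|$-diameter at most $D$. (iii) The initial value $r(0)$ is known. A signal $r$ is *admissible* if it has this initial value and is $\nu$-Lipschitz.

We write $X=\prod_iX_i$ and set $r(t)=r(0)$ for $t<0$.

**Communication graph:** $\mathcal G_C$ is connected and undirected, with hop distance $d$, closed balls $B(i,R)$, maximum degree $\Delta$ and diameter $d_{\max}$.

**Task dependency graph:** $\mathcal G_T=(\mathcal V,\mathcal E_T)$ is any directed graph with at least one edge, with self-loops omitted. The task of agent $i$ may involve the agents in $\mathcal N_i^T=\{i\}\cup\{j:(i,j)\in\mathcal E_T\}$.

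The pair $(\mathcal G_C,\mathcal G_T)$ is a *network*. Its *mismatch* is $\kappa=\max_{(i,j)\in\mathcal E_T}d(i,j)\ge1$.

### 2.2 Signal Temporal Logic

The specification is $\phi=\bigwedge_iG_{I_i}\psi_i$, where $I_i$ is a compact interval, possibly a point, and $\psi_i$ is a conjunction of predicates. Formulas $F\psi$ and $FG\psi$ are brought to this form by fixing their satisfaction time, as in Zaccherini et al. (2026a). All results concern the specification obtained after that choice.

Let $\rho_i(x,r_i)$ be the robustness of $\psi_i$. It depends on $x$ only through $x_j$, $j\in\mathcal N^T_i$. The robustness of $\phi$ (Donzé and Maler, 2010) is
$$\rho^\phi(x,r)=\min_i\min_{t\in I_i}\rho_i(x(t),r_i(t)).$$

**Assumption 2.** (i) $\rho_i$ is concave in $x$, and $|\rho_i(x,r_i)-\rho_i(x',r_i')|\le\|x-x'\|+\|r_i-r_i'\|$. (ii) All windows lie in $[t_0,\infty)$, and disjoint windows are at least $t_0$ apart.

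Other Lipschitz constants are absorbed into $D$ and $\nu$ by rescaling. Condition (ii) holds for some $t_0$ whenever no window contains $0$.

Let $\rho^{\rm opt}(r)$ be the supremum of $\rho^\phi(x,r)$ over continuous trajectories in $X$. By compactness, for each $t$ there is $x^*(t)\in X$ with
$$\rho_i(x^*(t),r_i(t))\ge\rho^{\rm opt}(r)\quad\text{for all $i$ such that } t\in I_i.\tag{2}$$
The **loss** of a controller is the supremum of $\rho^{\rm opt}(r)-\rho^\phi(x,r)$ over admissible signals and the resulting closed-loop trajectories. A controller with loss $\varepsilon$ therefore satisfies $\phi$ whenever $\phi$ is satisfiable in $X$ with robustness above $\varepsilon$. Closed-loop trajectories are not required to stay in $X$.

### 2.3 Overlapping clusters

**Definition 1.** A *$k$-cluster* is a nonempty set of agents that are pairwise within $k$ hops. A *$k$-covering* assigns to each agent $i$ a probability vector $\xi_i$ on the $k$-clusters containing $i$. The *profile* of the network is
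$$\alpha(k)=\min_{\xi}\max_{(i,j)\in\mathcal E_T}\mathrm{TV}(\xi_i,\xi_j),$$
where $\xi$ ranges over $k$-coverings. We set
$$\Lambda(\tau)=\min_{k=0,1,2,\dots}\{D\alpha(k)+2\nu\tau k\}.\tag{3}$$

The profile is nonincreasing. It equals $1$ for $k<\kappa$ and $0$ for $k\ge d_{\max}$. Hence
$$\min\{D,2\nu\tau\kappa\}\le\Lambda(\tau)\le\min\{D,2\nu\tau d_{\max}\}.\tag{4}$$

**Remark 1.** Every $k$-cluster is contained in a ball $B(v,k)$, which is a $2k$-cluster. Optimizing over these $N$ balls is a linear program of polynomial size, and it yields a $2k$-covering of value at most $\alpha(k)$.

### 2.4 Decentralized controllers

Controllers are deterministic. They may use a common clock and may be designed with full knowledge of the network and of $\phi$.

**Definition 2.** A controller has *latency $\tau$* if each $u_i$ is a causal function of the measurements of agent $i$ and of messages from its neighbors in $\mathcal G_C$. Messages are arbitrary and take time $\tau$ to cross a link.

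**Definition 3.** A controller has *gain $L$* if the closed loop has the form $\dot s_i=F_i(t,(s_j)_{j\in B(i,1)},r_i)$, where $s_i$ stacks $x_i$ with the observer and controller states of agent $i$, $s(0)$ is fixed, and any two solutions driven by admissible signals $r,r'$ satisfy
$$\|\dot s_i-\dot s_i'\|\le L\max\Big\{\max_{j\in B(i,1)}\|s_j-s_j'\|,\ \|r_i-r_i'\|\Big\}.\tag{5}$$

Condition (5) only compares actual solutions. It therefore covers funnel-type observers and controllers, with $L$ the slope they reach in operation. Laws that use two-hop data are covered by replacing $\mathcal G_C$ with its square.

On a given network, an *instance* is a choice of dimensions, dynamics, workspaces, initial values and tasks satisfying Assumptions 1 and 2. Define
$$\mathcal L_{\rm lat}(\tau)=\sup_{\text{instances}}\ \inf_{\text{controllers of latency }\tau}\ \text{loss}.$$
Define $\mathcal L_{\rm gain}(L)$ in the same way, for controllers of gain $L$ and instances with $\dot x_i=u_i$ and $n_i\le\bar n$.

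**Problem 1.** For every network, determine $\mathcal L_{\rm lat}$ and $\mathcal L_{\rm gain}$ up to constant factors, and design controllers that attain them.

## 3. Cluster-based Task Satisfaction

Each cluster computes a plan for its own tasks, and each agent averages the plans of its clusters. Fix $k$, an optimal $k$-covering $\xi$, and parameters $\eta>0$ and $0<\sigma\le t_0/5$. Tasks are relaxed away from their windows by the functions
$$\gamma_i(t)=(2\nu+D/\sigma)\,(\operatorname{dist}(t,I_i)-\sigma)_+ .$$
For a cluster $C$, let $X_C$ be the product of the $X_j$ with $j\in\bigcup_{i\in C}\mathcal N_i^T$, and let $n_C$ be its dimension. Set
$$H_C(x,r,t)=\min_{i\in C}\{\rho_i(x,r_i)+\gamma_i(t)\},\qquad x\in X_C.$$

**Lemma 1.** For admissible $r$ and $t\ge0$, $\ \max_{X_C}H_C(\cdot,r(t),t)\ge\rho^{\rm opt}(r)-2\nu\sigma$.

*Proof.* Let $J=\{i\in C:\operatorname{dist}(t,I_i)\le2\sigma\}$. The windows indexed by $J$ are pairwise within $4\sigma<t_0$, so they intersect pairwise. Each also meets $[t-2\sigma,t+2\sigma]$. Pairwise intersecting intervals have a common point, so some $t'$ with $|t'-t|\le2\sigma$ lies in all of them.

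Take $x=x^*(t')$, or any $x\in X$ if $J$ is empty. For $i\in J$, (2) gives $\rho_i(x,r_i(t))\ge\rho^{\rm opt}-2\nu\sigma$. For $i\in C\setminus J$, apply (2) at the point of $I_i$ nearest to $t$. This gives $\rho_i(x,r_i(t))\ge\rho^{\rm opt}-D-\nu\operatorname{dist}(t,I_i)\ge\rho^{\rm opt}-\gamma_i(t)$. $\square$

A maximizer of $H_C$ may jump as $r$ varies, so we use a smoothed one. Part (i) of the next lemma is a standard estimate from simulated annealing (cf. Kalai and Vempala, 2006).

**Lemma 2.** Let $Y\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter at most $D$. For continuous $H$, let $y[H]\in Y$ be the mean of the probability density on $Y$ proportional to $\exp(nH/\eta)$. Then:

(i) $H(y[H])\ge\max_YH-\eta$ if $H$ is concave;

(ii) $\|y[H]-y[H']\|\le(nD/\eta)\max_Y|H-H'|$.

*Proof.* (i) Translate so that $H$ is maximal at $0\in Y$. Then $U=n(H(0)-H)/\eta$ is convex with $U(0)=0$, so $U(ax)\le aU(x)$ for $0<a\le1$. Therefore
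$$Z(a):=a^n\int_Ye^{-aU}\le\int_{aY}e^{-U}\le Z(1).$$
Thus $Z'(1)\ge0$, which reads $\mathbb E\,U\le n$. Jensen's inequality gives the claim.

(ii) The derivative of $y[H+a(H'-H)]$ in $a$ is $(n/\eta)\,\mathbb E[(x-\mathbb Ex)(H'-H)(x)]$, with expectations under the corresponding density. Since $\|x-\mathbb Ex\|\le D$, integrating over $a\in[0,1]$ gives the bound. $\square$

Suppose all agents within $k$ hops of agent $l$ hold the same estimate $\hat r_l(t)$ of $r_l(t)$. All members of $C$ can then compute the same plan $y^C(t)=y[H_C(\cdot,\hat r(t),t)]\in X_C$. The reference of agent $j$ is
$$z_j(t)=\sum_C\xi_j(C)\,y^C_j(t)\in X_j.\tag{6}$$
It uses only $\hat r_l$ with $l\in B(j,k)$. By Lemma 2(ii), it is Lipschitz in its explicit time argument and $K$-Lipschitz in $\hat r$, where $K=D\max_Cn_C/\eta$.

**Lemma 3.** If $\|\hat r(t)-r(t)\|\le\delta$ and $\operatorname{dist}(t,I_i)\le\sigma$, then
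$$\rho_i(z(t),r_i(t))\ge\rho^{\rm opt}(r)-D\alpha(k)-2\delta-2\nu\sigma-\eta.\tag{7}$$

*Proof.* Replacing $r$ by $\hat r$ changes $H_C$ by at most $\delta$, and $\gamma_i(t)=0$. Lemmas 1 and 2(i) thus give
$$\rho_i(y^C,r_i)\ge\rho^{\rm opt}-2\delta-2\nu\sigma-\eta\quad\text{for every } C\ni i.$$
For $j\in\mathcal N_i^T$, let $z_j'=\sum_C\xi_i(C)y_j^C$, which uses the weights of agent $i$. By concavity, $\rho_i(z',r_i)$ obeys the same bound. The vector $z_j-z_j'$ equals $\mathrm{TV}(\xi_i,\xi_j)$ times the difference of two points of $X_j$. Hence $\|z_j-z_j'\|\le D\alpha(k)$, and (7) follows. $\square$

**Remark 2.** If agents hold different estimates, each within $\delta$ of the true signal, their references are within $K\delta$ of those built from $r$. Then (7) holds with $K\delta$ in place of $2\delta$. Any $k$-hop observer with a prescribed error bound can therefore be used. Identical estimates are what remove the factor $K$.

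## 4. Decentralized Observer-based Controllers

### 4.1 Links with latency

The observer relays $r_l$ over $k$ hops, and every recipient uses $\hat r_l(t)=r_l(t-k\tau)$. Let $\tilde x_i=x_i-z_i$. Let $p_i$ be a decreasing exponential performance function with $p_i(0)=2\sqrt{n_i}D$, $p_i(t_0)\le\eta$ and $p_i(\infty)>0$. Agent $i$ applies
$$u_i=-\frac{g_i(x_i)^\top\tilde x_i}{p_i(t)^2-|\tilde x_i|^2}.\tag{8}$$

**Theorem 1.** Under Assumptions 1 and 2, on any network, the controller (6), (8) has latency $\tau$. Its closed-loop solutions are global, its inputs are bounded, and its loss is at most
$$D\alpha(k)+2\nu\tau k+2\nu\sigma+2\eta .$$
In particular, $\mathcal L_{\rm lat}(\tau)\le\Lambda(\tau)$.

*Proof.* The reference is Lipschitz in time and does not depend on $x$. Let $W_i=|\tilde x_i|^2/p_i^2$, so that $W_i(0)\le1/4$. Consider a maximal solution in the region where all $W_i<1$. There $x_i$ stays in a fixed compact set, on which $g_ig_i^\top\succeq\underline g_iI$ for some $\underline g_i>0$. Almost everywhere,
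$$\tfrac12p_i^2\dot W_i=\tilde x_i^\top\dot{\tilde x}_i-\frac{\dot p_i}{p_i}|\tilde x_i|^2\le\bar c_i-\underline g_i\frac{W_i}{1-W_i},$$
where $\bar c_i=p_i(0)\sup(|f_i|+|w_i|+|\dot z_i|+|\dot p_i|)<\infty$. Hence $W_i\le\max\{1/4,\bar c_i/(\bar c_i+\underline g_i)\}<1$. The solution is therefore global, the inputs are bounded, and $\|x-z\|\le\eta$ for $t\ge t_0$.

Lemma 3 with $\delta=\nu\tau k$ gives the loss. The last claim follows by optimizing $k$ and letting $\sigma,\eta\to0$. $\square$

For fixed $k$, $\sigma$, $\eta$, degree and agent dimensions, the computation and the input bound at each agent do not grow with $N$. For $\tau=0$ and $k=d_{\max}$ the loss is arbitrarily small. Thus a causal centralized controller approaches the benchmark $\rho^{\rm opt}$.

### 4.2 Bounded gain

Let $\delta_L=\nu/L$ and
$$\tilde\Lambda(L)=\Lambda(1/L)+\delta_L\ln_+(D/\delta_L).$$
The Lipschitz constant $K$ of (6) can be exponential in $k$, so tracking $z$ directly would need too much gain. We instead attenuate $z$ and restore it through about $\log_2K$ stages of gain two.

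**Theorem 2.** On any network, $\mathcal L_{\rm gain}(L)\le c_0\tilde\Lambda(L)$, where $c_0$ depends only on $\Delta$, $\bar n$ and $D/(\nu t_0)$.

*Proof.* By (2), the input $u=0$ has loss at most $D$. Let $k$ attain $\Lambda(1/L)$. If $k<\kappa$, then $\Lambda(1/L)=D$ and we are done. Otherwise $k\ge\kappa\ge1$ and $2\delta_L\le\Lambda(1/L)\le D$. Set
$$\lambda=L/3,\qquad\eta=\delta_L,\qquad M=\lceil\log_2K\rceil\ge1,\qquad\sigma=5M/\lambda.$$
Then $\nu\sigma=15M\delta_L$. Since $n_C\le\bar n(\Delta+1)^{2k}$,
$$M\le1+\log_2\bar n+2k\log_2(\Delta+1)+\log_2(D/\delta_L).$$
Hence $M\delta_L\le c_1\tilde\Lambda(L)$ with $c_1=c_1(\Delta,\bar n)$. If $\sigma>t_0/5$, then $D<75M\delta_L\,D/(\nu t_0)$ and $u=0$ again suffices. Assume from now on that $\sigma\le t_0/5$.

**Step A (observer):** Let $q_l^0=r_l$ and
$$\dot q_l^m=\lambda(q_l^{m-1}-q_l^m),\qquad q_l^m(0)=r_l(0),\qquad m=1,\dots,k+1.$$
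An agent at distance $m\le k$ from $l$ runs its own copy of stages $m+1,\dots,k+1$. It reads $q_l^m$ from a neighbor closer to $l$, or measures it if $m=0$. All copies of a stage coincide, by uniqueness of solutions. Each stage is $\nu$-Lipschitz and stays within $\nu/\lambda$ of the previous one. Thus $\hat r_l=q_l^{k+1}$ is a common estimate with $\delta=3(k+1)\delta_L$.

**Step B (controller):** Agent $j$ runs
$$\dot a_j^0=\lambda(2^{-M}z_j-a_j^0),\qquad\dot a_j^m=\lambda(2a_j^{m-1}-a_j^m),\quad m=1,\dots,M,$$
with $a_j^m(0)=2^{m-M}x_j(0)$. The last stage is the agent itself, that is, $a_j^M=x_j$ and $u_j=\lambda(2a_j^{M-1}-x_j)$. Since $2^{-M}K\le1$, all right-hand sides in Steps A and B are $3\lambda$-Lipschitz in the states and signals. The gain is therefore $L$.

**Step C (loss):** The state $x$ is the output of $M+1$ unit-gain filters driven by $z$, and the filters are the same for all agents. Setting $z(t)=x(0)$ for $t<0$, we obtain $x(t)=\mathbb E\,z(t-S)$, where $S$ is a sum of $M+1$ independent exponential variables of rate $\lambda$. Markov's inequality applied to $e^{\lambda S/2}$ gives
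$$\Pr(S>\sigma)\le2^{M+1}e^{-5M/2}\le2^{-M}\le\delta_L/D.$$

Let $t\in I_i$. When $S\le\sigma$, Lemma 3 applies at time $t-S$, and $r_i(t-S)$ is within $\nu\sigma$ of $r_i(t)$. When $S>\sigma$, (2) still gives $\rho_i(z(t-S),r_i(t))\ge\rho^{\rm opt}-D$. By concavity, the loss is at most
$$D\alpha(k)+2\delta+3\nu\sigma+2\delta_L=D\alpha(k)+(6k+8+45M)\delta_L\le(7+45c_1)\tilde\Lambda(L).\qquad\square$$

## 5. Optimality and Scalability

We now show that no controller improves on Theorems 1 and 2 by more than a constant factor, on any network. The first lemma limits the speed at which influence travels. Its bounded-gain case is an estimate of the type introduced by Lieb and Robinson (1972).

**Lemma 4.** Let $\dot x_i=u_i$. Consider a controller of latency $\tau$, or one of gain $L$ with $\tau:=1/(eL)$. Fix an agent $j$, a time $T>0$ and $a>0$, and put $h_l(t)=d(l,j)-(T-t)/\tau$. Suppose that admissible signals $r,r'$ satisfy, for all $l$ and $t\in[0,T]$,
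$$r_l(t)=r_l'(t)\ \text{ if }h_l(t)\le0,\qquad\|r_l(t)-r_l'(t)\|\le ae^{h_l(t)}.$$
Then $\|x_j(T)-x_j'(T)\|\le a/e$.

*Proof.* With latency, $x_j(T)$ is determined by the values $r_l(t)$ with $t\le T-\tau d(l,j)$, so the difference is zero.

With gain $L$, let $E(t)=\max_le^{-d(l,j)}\|s_l(t)-s_l'(t)\|$ and $\bar E(t)=(a/e)e^{(t-T)/\tau}$. By (5), $E(t)\le\tau^{-1}\int_0^t\max\{E,\bar E\}$. Also $E(0)=0<\bar E(0)$. At a first time with $E(t)=\bar E(t)$ we would get $E(t)\le\bar E(t)-\bar E(0)$, a contradiction. Hence $E(T)\le a/e$. $\square$

The hard specification comes from an auxiliary linear program. Let $c_{iv}=\nu\tau\,d(i,\mathcal N_v^T)$. This is how far $r_i$ can move before any agent involved in task $v$ hears of it. Define
$$\beta=\min_{\pi}\max_{(i,j)\in\mathcal E_T}\Big\{D\,\mathrm{TV}(\pi_i,\pi_j)+\sum_vc_{iv}\pi_i(v)+\sum_vc_{jv}\pi_j(v)\Big\},\tag{9}$$
where each $\pi_i$ is a probability vector on $\mathcal V$.

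**Lemma 5.** $\Lambda(\tau)\le52\beta+12\nu\tau\kappa$.

*Proof.* Let $\pi$ attain (9) and put $R=4\beta/(\nu\tau)+\kappa$. Agents on no task edge are assigned their singleton cluster. For any other agent $i$, Markov's inequality and $d(i,v)\le d(i,\mathcal N_v^T)+\kappa$ give $\pi_i(B(i,R))\ge3/4$. Define the cutoff
$$\chi_i(v)=\min\big\{1,\ \big(2\pi_i(B(v,2R))-\tfrac12\big)_+\big\}.$$
It has three properties:

- $\chi_i=1$ on $B(i,R)$.
- If $\chi_i(v)>0$, then $B(v,2R)$ has mass above $1/4$ and meets $B(i,R)$, so $d(i,v)\le3R$.
- $|\chi_i(v)-\chi_j(v)|\le2\,\mathrm{TV}(\pi_i,\pi_j)$.

Let $a_i=\pi_i\chi_i$, whose total mass $Z_i$ is at least $3/4$. Label the endpoints of a task edge so that $Z_i\ge Z_j$. Then
$$\mathrm{TV}\Big(\frac{a_i}{Z_i},\frac{a_j}{Z_j}\Big)\le\frac{\sum(a_i-a_j)_+}{Z_i}\le\frac43\Big(\sum(\pi_i-\pi_j)_++\sum\pi_j|\chi_i-\chi_j|\Big)\le4\,\mathrm{TV}(\pi_i,\pi_j)\le\frac{4\beta}D.$$
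Mapping $v$ to the cluster $B(v,3R)$ does not increase total variation and produces a $\lfloor6R\rfloor$-covering. Hence $\Lambda(\tau)\le4\beta+12\nu\tau R$. $\square$

For a flow $F\in\mathbb R^{\mathcal E_T}$, let $(\operatorname{div}F)_i=\sum_{(i,j)\in\mathcal E_T}F_{ij}-\sum_{(j,i)\in\mathcal E_T}F_{ji}$. For a probability vector $\omega$ on $\mathcal E_T$, let $\mu_i$ be the total weight of the edges incident to $i$, so that $\sum_i\mu_i=2$. The next lemma follows the pseudo-flow duality of Bell and Nagórko (2021), with a distance penalty in place of their support constraint.

**Lemma 6.** There are a probability vector $\omega$, numbers $m_i$, and flows $F^v$ for $v\in\mathcal V$, such that $\sum_im_i=\beta$, $m_i=0$ whenever $\mu_i=0$, and
$$|F^v_{ij}|\le\tfrac D2\omega_{ij},\qquad(\operatorname{div}F^v)_i+\mu_ic_{iv}\ge m_i\tag{10}$$
for all edges $(i,j)$ and all agents $i,v$.

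*Proof.* The pairs $(\omega,(F^v)_v)$ that satisfy the first inequality form a compact convex set. The function
$$P=\sum_{i,v}\pi_i(v)\big[(\operatorname{div}F^v)_i+\mu_ic_{iv}\big]$$
is bilinear in $\pi$ and $(\omega,F)$. Its flow part equals $\sum_{(i,j)}\sum_vF^v_{ij}(\pi_i(v)-\pi_j(v))$. Maximizing over $F$ and then over $\omega$ therefore gives the maximum in (9).

By the minimax theorem, some $(\omega,F)$ has $\min_\pi P=\beta$. This minimum equals $\sum_im_i$, where $m_i=\min_v[(\operatorname{div}F^v)_i+\mu_ic_{iv}]$. If $\mu_i=0$, all flows at $i$ vanish, so $m_i=0$. $\square$

We can now state the main result.

**Theorem 3.** For every network and every $\tau>0$,
$$\frac{\Lambda(\tau)}{150}\le\mathcal L_{\rm lat}(\tau)\le\Lambda(\tau).\tag{11}$$
If $\bar n$ is at least the maximum in-degree of $\mathcal G_T$, then for every $L>0$,
$$\frac{\tilde\Lambda(L)}{824}\le\mathcal L_{\rm gain}(L)\le c_0\tilde\Lambda(L),\tag{12}$$
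with $c_0$ as in Theorem 2.

*Proof.* The upper bounds are Theorems 1 and 2. Steps A and B treat both models at once. In them, $\mathcal L$ denotes $\mathcal L_{\rm lat}(\tau)$, or $\mathcal L_{\rm gain}(L)$ with $\tau=1/(eL)$. Step C supplies the logarithmic term.

All instances have $\dot x_i=u_i$, $x(0)=0$, $X_i=[-D/2,D/2]^{n_i}$, scalar signals, and a common window $[t_0,T]$ with $T>\max\{t_0,\tau d_{\max},D/\nu\}$. Robustness functions that are not specified are identically zero. In each step the instance is fixed first and the controller is arbitrary.

**Step A (one task edge):** Take $(i,j)\in\mathcal E_T$ with $d(i,j)=\kappa$, scalar states, and $\rho_i=-|x_j-r_i|$. Let $b=\min\{\nu\tau\kappa,D/2\}$. Compare the zero signal, with trajectory $x^0$, to the two signals whose only nonzero component is
$$r_i^\pm(t)=\pm\big(b-\nu(T-t)_+\big)_+.\tag{13}$$
Both have $\rho^{\rm opt}=0$. Lemma 4 with $a=b$ gives $|x_j^\pm(T)-x_j^0(T)|\le b/e$. Choosing the sign opposite to that of $x_j^0(T)$ yields
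$$\mathcal L\ge(1-1/e)\min\{\nu\tau\kappa,D/2\}.\tag{14}$$

**Step B (the whole network):** Take $\omega,m,F^v$ from Lemma 6. Give agent $j$ one coordinate $x_{ij}$ for each edge $(i,j)\in\mathcal E_T$, or one unused coordinate if there is no such edge. Let $\omega x$ be the flow with entries $\omega_{ij}x_{ij}$. For $\mu_i>0$, set
$$\rho_i(x,r_i)=\frac{(\operatorname{div}\omega x)_i-m_i}{\mu_i}+r_i.$$
This function is affine, involves only agents in $\mathcal N_i^T$, and satisfies Assumption 2(i). Divergences sum to zero, so
$$\sum_i\mu_i\rho_i(x,0)=-\beta\qquad\text{for every }x.$$

Run the controller with $r_i^0(t)=\nu(T-t)_+$ for all $i$, so that all tasks tighten at full speed. Since $\sum_i\mu_i=2$, some agent $v$ with $\mu_v>0$ has $\rho_v(x^0(T),0)\le-\beta/2$.

Now let each task stop tightening just too late for the agents of task $v$ to notice:
$$r_i^v(t)=\max\{\nu(T-t),\,c_{iv}\}.$$
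This signal is $\nu$-Lipschitz and has the same initial value as $r^0$. By (10), a constant state in $X$ with $\omega x=F^v$ has nonnegative robustness at all times. Hence $\rho^{\rm opt}(r^v)\ge0$.

For $j\in\mathcal N_v^T$ we have $d(l,\mathcal N_v^T)\le d(l,j)$. Thus, on $[0,T]$,
$$0\le r_l^v(t)-r_l^0(t)\le\nu\tau\,(h_l(t))_+\le(\nu\tau/e)\,e^{h_l(t)}.$$
By Lemma 4, replacing $r^0$ with $r^v$ changes $x_j(T)$ by at most $\nu\tau/e^2$. Since $r_v^v(T)=c_{vv}=0$, task $v$ has robustness at most $-\beta/2+\nu\tau/e^2$ under $r^v$. Therefore
$$\mathcal L\ge\beta/2-\nu\tau/e^2.\tag{15}$$

If $\nu\tau\kappa\ge D/2$, then (14) and (4) give $\mathcal L\ge0.3\Lambda(\tau)$. Otherwise (14) gives $\nu\tau\kappa\le1.6\mathcal L$, and (15) then gives $\beta\le2.5\mathcal L$. By Lemma 5, $\Lambda(\tau)\le150\mathcal L$. This proves (11). In the gain model it gives
$$\Lambda(1/L)\le e\,\Lambda(1/(eL))\le150e\,\mathcal L_{\rm gain}(L).\tag{16}$$

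**Step C (the logarithmic term):** Suppose $\delta_L<D/4$. Let $[y]_a$ denote the projection of $y$ onto $[-a,a]$. Take scalar states and give one agent $i$ the task
$$\rho_i=\frac{[x_i]_{D/2}\,[r_i]_D}{D}-\frac{|[r_i]_D|}2-\operatorname{dist}(x_i,X_i).$$
Its successive slopes in $x_i$ are $1$, $[r_i]_D/D$ and $-1$, and it is $1$-Lipschitz in $r_i$. So Assumption 2(i) holds.

Use the signals (13) with $b=\frac12\delta_L\ln(D/(4\delta_L))\le D/8$. The constant states $x_i=\pm D/2$ show that $\rho^{\rm opt}(r^\pm)=0$. The signals vanish until time $T-b/\nu$, so (5) and Gronwall's inequality give
$$|x_i^\pm(T)-x_i^0(T)|\le be^{b/\delta_L}\le\delta_Le^{2b/\delta_L}=D/4.$$
For the sign opposite to that of $x_i^0(T)$, the robustness at time $T$ is at most $b/4-b/2$. Hence $\delta_L\ln_+(D/(4\delta_L))\le8\mathcal L_{\rm gain}(L)$. This also holds trivially when $\delta_L\ge D/4$.

Finally, by (4),
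$$\delta_L\ln_+(D/\delta_L)\le\delta_L\ln_+(D/(4\delta_L))+\min\{D,2\delta_L\}\le8\mathcal L_{\rm gain}(L)+\Lambda(1/L).$$
Together with (16), this gives $\tilde\Lambda(L)\le(8+300e)\mathcal L_{\rm gain}(L)$, which proves (12). $\square$

**Remark 3.** The profile does not depend on the orientation of the task edges. Every undirected graph has an acyclic orientation. Thus acyclicity of $\mathcal G_T$ by itself improves $\mathcal L_{\rm lat}$ by at most a constant factor.

A family of graphs has *Property A* if for every $\varepsilon>0$ there is an $R$ such that each graph in the family admits probability vectors $\pi_i$ on its vertices, supported within $R$ edges of $i$, with $\mathrm{TV}(\pi_i,\pi_j)\le\varepsilon$ on every edge (Yu, 2000; Bell and Nagórko, 2021).

**Corollary 1.** For a family of networks whose communication graphs have degree at most $\Delta$, the following are equivalent:

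(a) $\mathcal L_{\rm lat}(\tau)\to0$ as $\tau\to0$, uniformly over the family;

(b) for each $\bar n$, $\mathcal L_{\rm gain}(L)\to0$ as $L\to\infty$, uniformly over the family;

(c) $\alpha(k)\to0$ as $k\to\infty$, uniformly over the family;

(d) $\kappa$ is bounded, and the task graphs, viewed as undirected graphs, have Property A.

*Proof.* If $\Lambda(\tau)\le\varepsilon$, then $\alpha(\lfloor\varepsilon/(2\nu\tau)\rfloor)\le\varepsilon/D$. With (3), this shows that (c) is equivalent to uniform convergence of $\Lambda(\tau)$ to zero. Hence (a)⇔(c) by (11), and (c)⇒(b) by Theorem 2.

Assume (b). Inequality (14) uses only scalar states, so it shows that $\kappa$ is bounded. The in-degrees of the task graphs are then bounded, and (12) gives (c).

Assume (d). Map each vertex $v$ to its task-graph ball of radius $R$, which is a $2R\kappa$-cluster. This gives $\alpha(2R\kappa)\le\varepsilon$, hence (c).

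Assume (c), and choose $k$ with $\alpha(k)\le\varepsilon<1$ throughout the family. Then $\kappa\le k$. Let $\pi_i$ be the image of $\xi_i$ under the map that sends $C$ to the smallest vertex in the component of $i$ in the undirected task graph induced on $C$. This vertex is within $(\Delta+1)^k$ task edges of $i$, since $C$ has at most that many elements. Task neighbors in the same cluster obtain the same vertex. Thus $\sum\min\{\pi_i,\pi_j\}\ge\sum\min\{\xi_i,\xi_j\}\ge1-\varepsilon$, which proves (d). $\square$

Explicit rates follow from known decomposition theorems. For every $k\ge1$, a connected graph has a random partition into $k$-clusters that separates any $i,j$ with probability at most $\theta d(i,j)/k$, where $\theta\ge1$. One can take $\theta=O(\ln N)$ in general (Bartal, 1996). One can take $\theta$ independent of $N$ for graphs that exclude a fixed minor, such as trees and planar graphs (Klein et al., 1993), and for graphs of bounded doubling dimension (Gupta et al., 2003).

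**Corollary 2.** Let $\theta$ be as above for $\mathcal G_C$.

(i) For every task graph, $\Lambda(\tau)\le5\sqrt{\theta\kappa D\nu\tau}$.

(ii) If every two agents within $\kappa$ hops are joined by a task edge in some direction, then $\Lambda(\tau)\ge\min\{D,\ 2\sqrt{\kappa D\nu\tau},\ 2\nu\tau d_{\max}\}$.

(iii) Suppose $\mathcal G_T$ is an orientation of $\mathcal G_C$, and every set of $n\le N/2$ agents has at least $hn$ links to its complement, where $h>0$. Then $\Lambda(\tau)$ equals $\min\{D,\nu\tau\ln N\}$ up to factors depending only on $h$ and $\Delta$.

*Proof.* (i) Let $\xi_i$ be the law of the part containing $i$. This gives $\alpha(k)\le\theta\kappa/k$. If $\nu\tau\le\theta\kappa D$, take $k=\lceil\sqrt{\theta\kappa D/(\nu\tau)}\rceil$. Otherwise use $\Lambda\le D$.

(ii) The ranges $k<\kappa$ and $k\ge d_{\max}$ give the first and last terms. For other $k$, two agents at distance $k+1$ share no $k$-cluster and are joined by a chain of at most $2k/\kappa$ task edges. Hence $\alpha(k)\ge\kappa/(2k)$, and $D\kappa/(2k)+2\nu\tau k\ge2\sqrt{\kappa D\nu\tau}$.

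(iii) Expansion gives $d_{\max}=O(\ln N)$, so (4) gives the upper bound. If $(\Delta+1)^k\le N/2$, every $k$-cluster has at most $N/2$ agents. Applying expansion to the level sets of $i\mapsto\xi_i(C)$ gives
$$\sum_{(i,j)\in\mathcal E_T}|\xi_i(C)-\xi_j(C)|\ge h\sum_i\xi_i(C).$$
Summing over $C$ and using that there are at most $\Delta N/2$ edges yields $\alpha(k)\ge h/\Delta$. Every other $k\ge1$ is at least a constant multiple of $\ln N$, and $\alpha(0)=1$. $\square$

Since $\delta_L\ln_+(D/\delta_L)\le\sqrt{D\delta_L}$, the square-root law carries over to the gain model. Consider arbitrarily large planar networks of bounded degree as in (ii), with $\kappa$ and a sufficiently large $\bar n$ fixed. A gain of order $\varepsilon^{-2}$ is then necessary and sufficient for a worst-case loss $\varepsilon$, as $\varepsilon\to0$. On the expanders in (iii), a fixed small loss requires a gain of order $\ln N$.

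## 6. Case Study

Consider a platoon of scalar single integrators communicating along a path. Let $X_i=[-D/2,D/2]$, $x_0\equiv0$ and $r(0)=0$. On a common window $[t_0,T]$ with $T>N\tau$, each agent must keep a commanded spacing $2r_i$ from its predecessor:
$$\rho_i=\bar\rho-\big|\tfrac12(x_i-x_{i-1})-r_i\big|.$$
The task graph is acyclic, $\kappa=1$, and each agent can correct its own spacing.

For a lower bound, take $n\le N$ with $\nu\tau n(n-1)\le D/2$, and consider
$$r_i^\pm(t)=\pm\nu\big(\tau(n-i)-(T-t)_+\big)_+.$$
The trajectory $x_i=2\sum_{l\le i}r_l^\pm$ stays in $X$, so $\rho^{\rm opt}=\bar\rho$ for both signs. Under latency $\tau$, the state $x_n(T)$ is the same for both. The first $n$ errors $\frac12(x_i-x_{i-1})-r_i^\pm$ sum at time $T$ to $\frac12x_n(T)\mp\frac12\nu\tau n(n-1)$. For one of the two signs, some error therefore has magnitude at least $\nu\tau(n-1)/2$.

For an upper bound, cut the path into blocks of $k+1$ agents with a uniformly random offset. This gives $\alpha(k)\le1/(k+1)$, and Theorem 1 applies.

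For $D=1$, $\nu=0.1$, $\tau=10^{-3}$ and $N\ge71$, we obtain the following values.

| Quantity | Value |
|---|---|
| One-hop estimation error $\nu\tau$ | $0.0001$ |
| Loss of every controller ($n=71$) | at least $0.0035$ |
| Loss of (6), (8) with $k=70$ and small $\sigma,\eta$, for every $N$ | at most $0.029$ |
| Bound of Theorem 1 with $k=N-1$ and $N>5000$ | at least $D=1$ |

The unavoidable loss is at least 35 times the estimation error between task neighbors. A radius of 70 hops is within a factor 9 of optimal for every platoon length, although all tasks involve only adjacent agents.

## 7. Conclusion and Future Work

For concave STL tasks with fixed windows, we determined the worst-case robustness lost to latency on every network, and that lost to bounded gain on bounded-degree networks, up to constant factors. A $k$-hop observer-based controller attains these limits when $k$ balances cluster overlap against the age of the information. On bounded-degree networks, control scales exactly when the mismatch is bounded and the task graphs have Property A.

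The controllers need cluster weights computed offline and task descriptions shared within $k$ hops. Prescribed input limits, nonconcave predicates, online choice of satisfaction times, and the sharp constants in Theorem 3 remain for future work.
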